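# Differentially Private Posterior Sampling with Any Likelihood: Near-Tight Lower Bounds for Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex Lipschitz losses and a suitable prior, one draw from the Gibbs posterior is differentially private. We ask how much accuracy can be gained by changing the Bayesian model. We prove a lower bound on the worst-case excess empirical risk that allows any parameter space, any prior, any likelihood that treats the records as i.i.d., and any post-processing, provided that the draw itself is $(\varepsilon,\delta)$-differentially private. Consider the Euclidean ball in high dimension, with gradients in an ellipsoid of semi-axes $i^{-a}$, $0<a\le1/2$. Up to logarithmic factors, the best posterior has risk $(n\varepsilon)^{-2a/(2a+1)}$, whereas noisy gradient descent attains $(n\varepsilon)^{-2a}$. At $a=1/2$, every posterior therefore needs almost quadratically more records. For $n\ge d/\varepsilon$, we also determine the best risk, up to logarithmic factors, on the unit ball of every unconditional norm on $\mathbb R^d$. In both settings the loss itself is a nearly optimal negative log-likelihood.

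## 1 Introduction

Differential privacy requires that the law of an estimator change little when one record is replaced. A basic task under this constraint is empirical risk minimization. Each record contributes a convex loss $\ell_i$, and a statistician looks for a parameter $\theta\in\Theta$ at which $F_D=\frac1n\sum_i\ell_i$ is nearly minimal.

One approach is to release a draw from the *Gibbs posterior*

$$G_{\beta,D}(\mathrm d\theta)\propto\exp\Big(-\beta\sum_{i=1}^n\ell_i(\theta)\Big)\pi(\mathrm d\theta).\tag{1}$$

The classical analysis needs bounded sensitivity [21, 26]. Minami, Arai, Sato and Nakagawa [23] showed that convex Lipschitz losses and a strongly log-concave prior suffice when $\delta>0$. Gopi, Lee and Liu [16] later proved that (1) attains the minimax rate over all convex Lipschitz losses on the Euclidean ball. This suggests that posterior sampling could be a universal method for private convex learning.

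Such a method need not use the loss as its likelihood. The statistician may clip or transform the loss, use its gradients, add auxiliary parameters, or correct the draw afterwards. All of these choices lead to a distribution of the form

$$P_D(\mathrm d\omega)\propto\exp\Big(-\sum_{i=1}^n\varphi(\omega,\ell_i)\Big)\pi(\mathrm d\omega),\tag{2}$$

where the space of $\omega$, the prior $\pi$ and the *score* $\varphi$ are arbitrary. The output is any randomized function of $\omega$. This paper establishes the following statement.

**Claim 1.** There are natural classes of convex Lipschitz losses on which every $(\varepsilon,\delta)$-differentially private posterior (2) has a polynomially slower rate than noisy gradient descent. On these classes, no choice of model improves on (1) by more than logarithmic factors.

Table 1: Worst-case excess empirical risk. The first three rows omit factors logarithmic in $n\varepsilon$, $d$ and $1/\delta$. The first two assume $d\ge(n\varepsilon)^2$ and large $n\varepsilon$. The last two assume $n\ge d/\varepsilon$ and large $d$. The full conditions are in Section 3.

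| Problem | Best posterior, over all models | Noisy gradient descent |
|---|---|---|
| Euclidean ball, semi-axes $i^{-a}$, $0<a\le\frac12$ | $(n\varepsilon)^{-2a/(2a+1)}$ | $(n\varepsilon)^{-2a}$ |
| The case $a=\frac12$ | $(n\varepsilon)^{-1/2}$ | $(n\varepsilon)^{-1}$ |
| Unconditional norm whose dual has 2-convexity constant $K$ | $K\sqrt d/(n\varepsilon)$ | not studied here |
| $\ell_1$-ball | $\sqrt{d\log d\,\log(1/\delta)}/(n\varepsilon)$ | not studied here |

Our results have three aspects (see also Table 1).

- (No assumption on the score) The score need not be bounded, convex, continuous or local. It may inspect the whole loss function of a record. We use only the product form of (2) and its privacy.

- (Nearly matching rates) The lower bounds are attained up to logarithmic factors by (1) with a log-concave prior, possibly supported on a subspace. On the $\ell_1$-ball they are attained up to a constant.

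- (Adaptivity is necessary) Any fixed collection of independent posterior draws is again of the form (2). Each step of noisy gradient descent is also a posterior draw, but its model depends on the earlier outputs. The gap in Table 1 is therefore the cost of fixing the model in advance.

### 1.1 Related work

Privacy of posterior sampling has been studied in [10, 26, 23, 15, 27], and modified likelihoods in [19]. Updates of the form (2) are also the basis of general Bayesian inference [5]. The strongest utility guarantees we know for convex losses are those of [16, 17, 13].

The earlier negative results we know of concern particular posteriors. The inefficiency of the exponential mechanism was studied in [12, 2]. Chen, Cho and Awan [7] showed that regularization bias slows the rate of (1) with a quadratic regularizer. These results leave open whether another likelihood removes the defect. Lower bounds for all private algorithms [4] cannot give a separation. Decay conditions on gradients, which explain dimension-free rates for noisy gradient descent, were studied in [25, 1, 20].

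Our proof borrows three ideas. The hard losses are maxima over random subsets of nearly orthogonal pieces, as in Feldman [11]. The use of the product form resembles the cut-and-paste property of communication protocols [3]. The last step is a packing argument [18]. Dagan and Feldman [8] proved that interaction is necessary for convex learning under local privacy, which is a result of similar spirit in a different model.

### 1.2 Notations

We fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and a compact convex set $\Theta$. A record is identified with its loss. The set $\mathcal X$ of records consists of all convex functions on $\mathbb R^d$ that are 1-Lipschitz for $\|\cdot\|$. Throughout,

$$0<\varepsilon\le1,\qquad \delta>0,\qquad \lambda:=\log(\varepsilon/\delta)\ge5.$$

For upper bounds we also assume $\delta\le\varepsilon^2$, so that $\lambda\le\log(1/\delta)\le2\lambda$. The letters $c$ and $C$ denote positive universal constants, which we have not optimized.

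## 2 Private posterior sampling

This section defines the class of estimators and recalls the known upper bound.

### 2.1 Differential privacy

**Definition 2.** A map $D\mapsto\rho_D$ from $\mathcal X^n$ to probability measures is *$(\varepsilon,\delta)$-differentially private* if $\rho_D(A)\le e^\varepsilon\rho_{D'}(A)+\delta$ for every event $A$ and all $D,D'$ that differ in one record.

The *excess* of $\theta\in\Theta$ on $D$ is $F_D(\theta)-\min_\Theta F_D$. The *risk* of an estimator is the supremum over $D\in\mathcal X^n$ of its expected excess.

### 2.2 Posterior samplers

**Definition 3.** A *posterior sampler* consists of a measure space $(\Omega,\pi)$, measurable functions $\varphi(\cdot,\ell):\Omega\to(-\infty,\infty]$ for $\ell\in\mathcal X$, and a Markov kernel from $\Omega$ to $\Theta$. The normalizing constant in (2) must be positive and finite for all $D\in\mathcal X^n$. The sampler draws $\omega\sim P_D$ and passes it through the kernel to obtain $\hat\theta$. It is *private* if $D\mapsto P_D$ is $(\varepsilon,\delta)$-differentially private.All components may depend on $n,\varepsilon,\delta,\Theta$ and the norm. We write $\mathcal E_{\rm post}$ for the infimum of the risk over private posterior samplers, and $\mathcal E_{\rm all}$ for the infimum over all $(\varepsilon,\delta)$-differentially private estimators.

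Our upper bounds on $\mathcal E_{\rm post}$ rest on the following result.

**Theorem 4** (Gopi et al. [17]). Suppose that $r:\Theta\to\mathbb R$ is 1-strongly convex for $\|\cdot\|$ and $\sup r-\inf r\le\Gamma$. For suitable $\beta,\mu>0$, the Gibbs posterior (1) with prior density proportional to $e^{-\mu r}$ on $\Theta$ is $(\varepsilon,\delta)$-differentially private. Its risk is at most $C\sqrt{\Gamma d\log(1/\delta)}/(n\varepsilon)$.

## 3 Lower bounds for every likelihood

We state one general bound and then derive the rates of Table 1 from it.

### 3.1 The general bound

The bound uses $s$ directions in which a label can be encoded, and $k$ further directions in which a vector can be hidden.

**Assumption 5.** Let $s$ be a positive multiple of 12, let $k$ be a positive integer, and let $\kappa,\gamma>0$.

(i) There are $x_1,\dots,x_s$ with $\|x_i\|_*\le1$ and the following property. For every $w\in\{-1,1\}^s$, some $\theta_w\in\Theta$ satisfies $\langle x_i,\theta_w\rangle=\kappa w_i$ for all $i$.

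(ii) There is a seminorm $\nu$ on $\mathbb R^d$ such that $\gamma\nu\le\|\cdot\|$, and $\nu\le1$ on $\Theta$.

(iii) There is a $k$-dimensional subspace $E$, annihilated by every $x_i$, such that $\{v\in E:\nu(v)\le1\}\subset\Theta$.

**Theorem 6.** Under Assumption 5, let $j$ and $B$ be positive integers such that

$$B\ge8js,\qquad 2B\lambda\le n\varepsilon,\qquad 50\lambda\big(sj^2+B+B^2\,2^{-s/12}\big)\le k.\tag{3}$$

For every private posterior sampler there is a dataset on which, with probability greater than $1/2$, the excess is at least

$$\frac{\lambda}{640\,n\varepsilon}\min\{\kappa sj,\ \gamma B\}.\tag{4}$$

In particular, $\mathcal E_{\rm post}$ is at least half of (4).

The hard datasets describe a task in two stages. Some records point to one of $2^{s/12}$ labels. The others store a $k$-dimensional vector under each label, and the minimizer reveals the vector under the indicated label. An adaptive algorithm can find the label and then read the vector.

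A posterior must do both at once. Reading the vector forces its log-partition function to have a second difference of order $k$ in the corresponding direction. We show that privacy rules this out in two steps. Without the pointer, this second difference is small for a typical label. Adding the pointer increases it by only $O(\lambda sj^2)$, apart from a factor of two.

### 3.2 Euclidean ball with decaying gradients

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$, and let

$$\|\theta\|^2=\sum_{i=1}^di^{-2a}\theta_i^2.$$

Then $\mathcal X$ consists of the convex functions whose subgradients lie in the ellipsoid with semi-axes $i^{-a}$. All of them are 1-Lipschitz in the Euclidean sense. Put $n_*=n\varepsilon/\sqrt\lambda$.

**Theorem 7.** Let $0<a\le1/2$. Assume that $\delta\le\varepsilon^2$, $d\ge(n\varepsilon)^2$ and $n\varepsilon\ge\max\{\lambda^2,C_a\}$, where $C_a$ depends only on $a$. Then

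$$\frac{c\,n_*^{-2a/(2a+1)}}{\sqrt{\lambda+\log n_*}}\le\mathcal E_{\rm post}\le C\,n_*^{-2a/(2a+1)},\qquad \mathcal E_{\rm all}\le C\,n_*^{-2a}\sqrt{\log n_*}.\tag{5}$$

At $a=1/2$, noisy gradient descent reaches risk $\alpha$ with $1/(\varepsilon\alpha)$ records, whereas the best posterior needs $1/(\varepsilon\alpha^2)$, both up to logarithmic factors. A nearly optimal posterior keeps only the leading coordinates and places a truncated Gaussian prior on them.

### 3.3 General norms

Now let $\Theta$ be the unit ball of $\|\cdot\|$. Let $\kappa_s$ be the largest $\kappa$ for which some $x_1,\dots,x_s$ in the dual unit ball satisfy

$$\Big\|\sum_{i=1}^sy_ix_i\Big\|_*\ge\kappa\sum_{i=1}^s|y_i|\qquad\text{for all }y\in\mathbb R^s.\tag{6}$$

**Corollary 8.** For every norm, if $d\ge C\lambda$ and $n\ge d/\varepsilon$, then

$$\mathcal E_{\rm post}\ge c\,\frac{\sqrt{d\lambda}}{n\varepsilon}\max_{1\le s\le d/\lambda}\kappa_s\sqrt s.$$

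A norm is *unconditional* if it is invariant under sign changes of the coordinates. For such a norm, let $K$ be the 2-convexity constant of the dual. This is the least constant for which

$$\Big\|\Big(\sum_tx_t^2\Big)^{1/2}\Big\|_*\le K\Big(\sum_t\|x_t\|_*^2\Big)^{1/2}$$

holds for all finite families, with squares and roots taken coordinatewise.

**Theorem 9.** Let the norm be unconditional. If $\delta\le\varepsilon^2$, $d\ge C\lambda$ and $n\ge d/\varepsilon$, then

$$\frac{c}{\log^2d}\cdot\frac{K\sqrt d}{n\varepsilon}\le\mathcal E_{\rm post}\le C\sqrt{\lambda\log d}\cdot\frac{K\sqrt d}{n\varepsilon}.$$

The upper bound is attained by (1).

### 3.4 Example: The $\ell_1$-ball

Here the dual norm is $\ell_\infty$, and $K=1$. For $s=\lfloor\log_2d\rfloor$, choose $x_1,\dots,x_s\in\{-1,1\}^d$ so that every sign pattern occurs in some coordinate. Then $\kappa_s=1$. If $\delta\le\varepsilon^2$, $d\ge C\lambda\log d$ and $n\ge d/\varepsilon$, Corollary 8 and Theorem 9 give

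$$c\,\frac{\sqrt{d\lambda\log d}}{n\varepsilon}\le\mathcal E_{\rm post}\le C\,\frac{\sqrt{d\lambda\log d}}{n\varepsilon}.$$

The upper bound is due to Gopi et al. [17], who asked whether the factor $\sqrt{\log d}$ is necessary. It is necessary for every private posterior sampler. We make no claim about other algorithms in this geometry.

## 4 Multiple draws and approximation

Definition 3 is closed under products. Independent draws from finitely many fixed models form one draw from the model whose prior is the product of the priors and whose score is the sum of the scores. The lower bounds therefore apply to any function of such draws, as long as the draws are jointly private.

The factors may include the Gaussian mechanism for any additive statistic $\sum_iS(\ell_i)$. This is the posterior with $\pi=N(0,\sigma^2I)$ and $\varphi(\omega,\ell)=-\langle\omega,S(\ell)\rangle/\sigma^2$.

The bounds also cover accurate Markov chain implementations, by the argument of Proposition 12 in [23].

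**Proposition 10.** Let $D\mapsto\rho_D$ be $(\varepsilon,\delta)$-differentially private. Suppose that $d_{\rm TV}(\rho_D,P_D)\le\eta$ for all $D$, for some posterior (2). If $\lambda':=\log(\varepsilon/(\delta+4\eta))\ge5$, then the lower bounds on risk in Section 3 hold for every post-processing of $\rho$, with $\lambda'$ in place of $\lambda$ and the constants halved.

*Proof.* For adjacent datasets, $P_D(A)\le e^\varepsilon P_{D'}(A)+\delta+(1+e^\varepsilon)\eta$, and $1+e^\varepsilon\le4$. Apply Theorem 6 to $P$ with the same post-processing. Under $\rho$, the event in that theorem has probability at least $1/2-\eta\ge1/4$. Every lower bound in Section 3 is derived from Theorem 6 without using $\delta\le\varepsilon^2$. $\square$

Our bounds do not cover models chosen adaptively, scores that depend on the position of a record, or procedures that become private only after post-processing. The last exclusion is unavoidable, since a non-private draw could reveal the whole dataset. We also leave open the rate in Section 3.2 for $a>1/2$.

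## 5 Proofs

We first record what privacy implies about the normalizing constant of (2). We then prove Theorem 6 and its consequences.

### 5.1 The log-partition function

Fix a private posterior sampler and write

$$u_D=\exp\Big(-\sum_i\varphi(\cdot,\ell_i)\Big),\qquad\Lambda(D)=\log\int u_D\,\mathrm d\pi.$$

Both depend only on the multiplicities of the records, so we regard a dataset as a vector of counts. Set

$$g=2\Big\lfloor\frac{\lambda-1}{4\varepsilon}\Big\rfloor.$$

This is a positive even integer with $2g\varepsilon\le\lambda-1$ and $g\ge\lambda/(5\varepsilon)$.

**Lemma 11.** (a) If a dataset $D$ is a convex combination $\sum_lp_lD_l$ of datasets, then $\Lambda(D)\le\sum_lp_l\Lambda(D_l)$.

(b) Let the dataset $D$ be the midpoint of $D^0$ and $D^1$, and put $Q=\Lambda(D^0)+\Lambda(D^1)-2\Lambda(D)$. Then every measurable $f:\Omega\to[0,1]$ satisfies

$$(\mathbb E_{P_D}f)^2\le e^Q\,\mathbb E_{P_{D^0}}f.$$

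If $D^0$ and $D^1$ differ in at most $2g$ records, then $Q\le\lambda$.

(c) Let $D_{10}$ and $D_{01}$ be obtained from $D_{00}$ by changing two disjoint groups of at most $g$ records each, and let $D_{11}$ contain both changes. Then

$$|\Lambda(D_{11})-\Lambda(D_{10})-\Lambda(D_{01})+\Lambda(D_{00})|\le\lambda.$$

*Proof.* Part (a) is Hölder's inequality. The first assertion of (b) follows from $u_D=\sqrt{u_{D^0}u_{D^1}}$, the Cauchy–Schwarz inequality and $f^2\le f$.

Now let $D$ and $D'$ differ in at most $2g$ records. Iterating Definition 2 gives

$$P_D(A)\le e^{2g\varepsilon}P_{D'}(A)+\delta\,\frac{e^{2g\varepsilon}-1}{e^\varepsilon-1}\le e^{\lambda-1}P_{D'}(A)+e^{-1}.$$

Hence the densities $p,p'$ satisfy $\int\min\{p,e^{\lambda-1}p'\}\,\mathrm d\pi\ge1-e^{-1}$. It follows that

$$1\ge\int\sqrt{pp'}\,\mathrm d\pi\ge e^{-(\lambda-1)/2}(1-e^{-1})\ge e^{-\lambda/2}.$$

Equivalently,

$$0\le\Lambda(D)+\Lambda(D')-2\log\int\sqrt{u_Du_{D'}}\,\mathrm d\pi\le\lambda.\tag{7}$$

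This proves the second assertion of (b). For (c), apply (7) to the pairs $(D_{00},D_{11})$ and $(D_{01},D_{10})$, and subtract. The integrals cancel because $u_{D_{00}}u_{D_{11}}=u_{D_{01}}u_{D_{10}}$. $\square$

The labels will be the words of the following code. Split $\{1,\dots,s\}$ into blocks $I_1,\dots,I_{12}$ of size $q=s/12$, and put $N=2^q$.

**Lemma 12.** There is a set $\mathcal W\subset\{-1,1\}^s$ of size $N$ with two properties. Distinct words satisfy $\langle w,w'\rangle\le s/2$. Restriction to each block $I_l$ is a bijection from $\mathcal W$ to $\{-1,1\}^{I_l}$.

*Proof.* Fill the twelve blocks of $N$ words using independent uniformly random bijections. Fix two words. Within a block, their inner product is a sum of $q$ independent signs, conditioned on not taking its largest value. It is therefore stochastically dominated by the unconditioned sum. Hoeffding's inequality gives

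$$\Pr\{\langle w,w'\rangle>s/2\}\le e^{-s/8}<4^{-q}.$$

A union bound over pairs completes the proof. $\square$

### 5.2 Proof of Theorem 6

**Step 1: The hard datasets.** By Assumption 5(iii), $\nu$ is a norm on $E$. Let $\mathcal Z$ be a maximal subset of its unit ball with pairwise distances greater than $1/8$. Comparing volumes gives $|\mathcal Z|\ge8^k$.

For $w\in\mathcal W$, draw $\zeta_w$ independently and uniformly from $\mathcal Z$. Define

$$z_w=\frac{\theta_w+\zeta_w}2\in\Theta,\qquad X_w=\sum_{i=1}^sw_ix_i,\qquad\mu=\min\Big\{\frac{\kappa sj}{2B},\frac\gamma2\Big\},$$

$$f_w(\theta)=\frac{4j}B\Big(\langle X_w,\theta\rangle-\frac{\kappa s}2\Big)+\mu\,\nu(\theta-z_w).$$

Both terms of $f_w$ are convex and $\frac12$-Lipschitz. Hence, for every $S\subset\mathcal W$, the function

$$\ell_S=\max\big(\{0\}\cup\{f_w:w\in S\}\big)$$

belongs to $\mathcal X$. We have $f_w(z_w)=0$. For $w'\ne w$, we have $\langle X_{w'},z_w\rangle\le\kappa s/4$ and $\nu(z_w-z_{w'})\le2$, so $f_{w'}(z_w)\le-\kappa sj/B+2\mu\le0$. Therefore

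$$\ell_S(z_w)=0\qquad\text{for all }S\subset\mathcal W,\ w\in\mathcal W.\tag{8}$$

Let $y\in\mathbb Z^s$ satisfy $|y_i|\le12jg$. Let $b$ be a matrix with $B$ rows, columns indexed by $\mathcal W$, and entries in $\{0,\frac12,1\}$, where $\frac12$ occurs in at most one column. The dataset $D(y,b)$ has three parts.

- For each $i\le s$, it contains $12jg+y_i$ copies of $-\langle x_i,\cdot\rangle$ and $12jg-y_i$ copies of $\langle x_i,\cdot\rangle$.
- Each row $r$ contributes $g$ records. Let $S=\{w:b_{rw}=1\}$. If the row is binary, all $g$ records equal $\ell_S$. If $b_{rw}=\frac12$, half equal $\ell_S$ and half equal $\ell_{S\cup\{w\}}$.
- The remaining records are zero.

The first two parts contain $(24sj+B)g\le4Bg\le2B\lambda/\varepsilon\le n$ records. We write $\Lambda(y,b)$ for $\Lambda(D(y,b))$.

Suppose that $y=jgw$ and that column $w$ of $b$ is identically $\frac12$. Then $Bg/2$ records of the second part dominate $f_w$, and the others are nonnegative. Thus

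$$nF_D(\theta)\ge-2jg\langle X_w,\theta\rangle+\frac{Bg}2f_w(\theta)=-jg\kappa s+\frac{Bg\mu}2\,\nu(\theta-z_w).$$

By (8), equality holds at $z_w$. Whatever the other columns are, we conclude that

$$F_D(\theta)-\min_\Theta F_D\ge\Delta\,\nu(\theta-z_w),\qquad\Delta:=\frac g{4n}\min\{\kappa sj,\gamma B\}.\tag{9}$$

**Step 2: The pointer has a small effect.** Define

$$H_b(y)=\Lambda(y,b)+\Lambda(-y,b)-2\Lambda(0,b).$$

This is nonnegative by Lemma 11(a). We claim that, for every $b$ and every choice of the $\zeta_w$,

$$\frac1N\sum_{w\in\mathcal W}H_b(jgw)\le12\lambda sj^2.\tag{10}$$

By Lemma 11(b), the second differences of $\Lambda(\cdot,b)$ in any coordinate, with step $g$, are at most $\lambda$. A second difference with step $Lg$ is a combination of these with nonnegative weights of total $L^2$. It is therefore at most $L^2\lambda$.

Take $L=12j$, and let $w^{(l)}$ be $w$ with all coordinates outside $I_l$ set to zero. For uniform $w\in\mathcal W$, the $q$ coordinates in $I_l$ are independent fair signs. Introducing them one at a time gives

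$$\mathbb E_w\Lambda(\pm12jg\,w^{(l)},b)\le\Lambda(0,b)+\tfrac12q(12j)^2\lambda=\Lambda(0,b)+6\lambda sj^2.$$

The vector $jgw$ is the average of the twelve vectors $12jg\,w^{(l)}$. Lemma 11(a) now yields (10).

**Step 3: Without the pointer, a typical column has a small effect.** For $0\le t\le N$, define a random binary matrix as follows. Choose a uniformly random set $U\subset\mathcal W$ of size $t$. Each column in $U$ is constant, with its value given by an independent fair coin. All other entries are independent fair bits. Let $\Phi(t)$ be the expectation of $\Lambda(0,b)$ over this matrix and over the $\zeta_w$.

Let $O$ be the zero matrix, and let $b[r]$ keep row $r$ of $b$ and set the other rows to zero. By Lemma 11(c), switching on one row changes the effect of switching on another by at most $\lambda$. Hence

$$\Big|\Lambda(0,b)-\Lambda(0,O)-\sum_{r=1}^B\big(\Lambda(0,b[r])-\Lambda(0,O)\big)\Big|\le\lambda\binom B2.$$

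For every $t$, each individual row is uniform on $\{0,1\}^{\mathcal W}$. The expectation of the sum above therefore does not depend on $t$. It follows that $\Phi(N)-\Phi(N/2)\le\lambda B^2$, so we can fix a deterministic $t>N/2$ with

$$\Phi(t)-\Phi(t-1)\le2\lambda B^2/N.\tag{11}$$

Draw $(U,b)$ with this $t$, and then draw $w$ uniformly from $U$. These choices are independent of all the vectors $\zeta_{w'}$. Let $b^0$, $b^{1/2}$ and $b^1$ be $b$ with column $w$ replaced by the indicated constant. Define

$$Q(y)=\Lambda(y,b^0)+\Lambda(y,b^1)-2\Lambda(y,b^{1/2}).$$

The dataset $D(y,b^{1/2})$ is the midpoint of $D(y,b^0)$ and $D(y,b^1)$, so $Q(y)\ge0$.

Column $w$ of $b$ is a fair coin, which gives

$$\mathbb E[\Lambda(0,b^0)+\Lambda(0,b^1)]=2\Phi(t).$$

If we instead fill column $w$ with independent fair bits, we obtain the random matrix with parameter $t-1$. Starting from $b^{1/2}$, introduce these bits one row at a time. By Lemma 11(b), each row increases the expectation of $\Lambda$ by at most $\lambda/2$. Thus

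$$\Phi(t-1)\le\mathbb E\Lambda(0,b^{1/2})+B\lambda/2.$$

Together with (11), these two relations give

$$\mathbb EQ(0)\le4\lambda B^2/N+B\lambda.\tag{12}$$

**Step 4: Restoring the pointer.** Put $y=jgw$. The definitions give the identity

$$Q(y)+Q(-y)-2Q(0)=H_{b^0}(y)+H_{b^1}(y)-2H_{b^{1/2}}(y).$$

Since $Q(-y)$ and $H_{b^{1/2}}(y)$ are nonnegative,

$$Q(y)\le2Q(0)+H_{b^0}(y)+H_{b^1}(y).$$

Using the fair coin in column $w$, then (10) and $t>N/2$, we obtain

$$\mathbb E[H_{b^0}(y)+H_{b^1}(y)]=2\,\mathbb E\Big[\frac1t\sum_{w'\in U}H_b(jgw')\Big]\le48\lambda sj^2.$$

By (12) and (3),

$$\mathbb EQ(y)\le\lambda\big(48sj^2+2B+8B^2/N\big)\le k.\tag{13}$$

**Step 5: Accuracy requires a larger effect.** Suppose that, on every dataset, the excess is at most $\Delta/32$ with probability at least $1/2$. Let $A$ be the event $\nu(\hat\theta-z_w)\le1/32$. By (9), $A$ has probability at least $1/2$ on $D(y,b^{1/2})$.

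Let $p_0$ be its probability on $D(y,b^0)$. Lemma 11(b), applied with $f(\omega)=\Pr(A\mid\omega)$, gives

$$p_0\ge\tfrac14e^{-Q(y)}.$$

No record of $D(y,b^0)$ involves $f_w$, so the output on this dataset is independent of $\zeta_w$. Moreover, for a given output and label, at most one value of $\zeta_w\in\mathcal Z$ makes $A$ occur. Hence $\mathbb Ep_0\le8^{-k}$. Jensen's inequality and (13) now give

$$8^{-k}\ge\tfrac14e^{-\mathbb EQ(y)}\ge\tfrac14e^{-k}.$$

This is false, because (3) implies $k\ge50$. So on some dataset the excess exceeds $\Delta/32$ with probability greater than $1/2$. Since $g\ge\lambda/(5\varepsilon)$, the quantity $\Delta/32$ is at least (4). $\square$

### 5.3 Proof of Theorem 7

Write $\psi=n_*^{-2a/(2a+1)}$ and $k=\lceil n_*^{2/(2a+1)}\rceil$. Then $k\ge n_*$, and both $k^{-a}$ and $\sqrt k/n_*$ are within a factor of two of $\psi$. The assumption $n\varepsilon\ge\lambda^2$ gives $\lambda\le n_*^{2/3}$ and $n_*\ge(n\varepsilon)^{3/4}$.

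*Lower bound.* Set

$$s=12\lceil\log_2k\rceil,\qquad B=\Big\lfloor\frac{n_*}{150\lambda}\Big\rfloor,\qquad j=\Big\lfloor\min\Big\{\sqrt{\frac k{150\lambda s}},\ \frac B{8s}\Big\}\Big\rfloor.$$

Since $s\le C\log n_*$, a large enough $C_a$ ensures that $B,j\ge1$, $s\le k$, $s+k\le d$ and $1/s\ge\psi$.

Take $x_i=s^{-a}e_i$ and $\theta_w=s^{-1/2}\sum_{i\le s}w_ie_i$. Let $\nu$ be the Euclidean norm of the first $s+k$ coordinates, and let $E$ be the span of $e_{s+1},\dots,e_{s+k}$. Assumption 5 holds with

$$\kappa=s^{-a-1/2}\ge1/s,\qquad\gamma=(s+k)^{-a}\ge c\psi.$$

The first two conditions in (3) are immediate. For the third, $50\lambda sj^2$ and $50\lambda B$ are each at most $k/3$, and $B^22^{-s/12}\le B^2/k\le B$. Finally,

$$\frac{\lambda\gamma B}{n\varepsilon}\ge\frac{c\psi}{\sqrt\lambda},\qquad \frac{\lambda\kappa sj}{n\varepsilon}\ge c\min\Big\{\frac{\sqrt k}{n_*\sqrt s},\frac1{s\sqrt\lambda}\Big\}\ge\frac{c\psi}{\sqrt{s+\lambda}}.$$

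Theorem 6 gives the first inequality in (5).

*Upper bound for posteriors.* Restricting $\theta$ to its first $k$ coordinates raises the minimum of $F_D$ by at most $k^{-a}$. Apply Theorem 4 on the resulting $k$-dimensional ball, with the Euclidean norm and $r=\frac12\|\cdot\|_2^2$. The risk is at most $k^{-a}+C\sqrt k/n_*\le C\psi$.

*Upper bound for general algorithms.* This is the standard analysis of noisy gradient descent with ellipsoidal noise (compare [4, 1]). Keep the first $m=\lceil n_*^2\rceil$ coordinates, and run $T=\lceil(n\varepsilon)^2\rceil$ projected subgradient steps from the origin. At each step, add centered Gaussian noise to the average subgradient, with covariance

$$\sigma^2\operatorname{diag}(i^{-2a})_{i\le m},\qquad\sigma^2=\frac{18T\log(1/\delta)}{(n\varepsilon)^2}.$$

After coordinate $i$ is multiplied by $i^a$, the average subgradient has Euclidean sensitivity at most $2/n$. The trajectory therefore satisfies zero-concentrated differential privacy with parameter $\rho_0=2T/(n\sigma)^2=\varepsilon^2/(9\log(1/\delta))$. By [6], it is $(\rho_0+2\sqrt{\rho_0\log(1/\delta)},\delta)$-differentially private, and hence $(\varepsilon,\delta)$-differentially private.

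With the usual constant step size, the average iterate has expected excess at most

$$m^{-a}+\Big(\frac{1+\sigma^2\sum_{i\le m}i^{-2a}}T\Big)^{1/2}.$$

Since $\sum_{i\le m}i^{-2a}\le m^{1-2a}(1+\log m)$, this is at most $Cn_*^{-2a}\sqrt{\log n_*}$. $\square$

### 5.4 Proofs for general norms

*Proof of Corollary 8.* Put $A_0=40000$ and assume $d\ge12A_0\lambda$. First let $s\le d/(A_0\lambda)$ be a multiple of 12, and take vectors that attain $\kappa_s$ in (6). The image of the unit ball under $\theta\mapsto(\langle x_i,\theta\rangle)_{i\le s}$ has support function at least $\kappa_s\|y\|_1$. It therefore contains $[-\kappa_s,\kappa_s]^s$. So Assumption 5 holds with $\kappa=\kappa_s$, $\nu=\|\cdot\|$, $\gamma=1$ and $k=d-s\ge d/2$.

Take $j=\lfloor\sqrt{d/(A_0\lambda s)}\rfloor$ and $B=8js$. Since $s2^{-s/12}\le6$,

$$50\lambda(sj^2+B+B^22^{-s/12})\le50\cdot393\,\lambda sj^2\le d/2.$$

Also $2B\lambda\le d\le n\varepsilon$. Theorem 6 gives $\mathcal E_{\rm post}\ge c\kappa_s\sqrt{sd\lambda}/(n\varepsilon)$.

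For general $s\le d/\lambda$, apply this to $s'=12\max\{1,\lfloor s/(12A_0)\rfloor\}$, which satisfies $s/(2A_0)\le s'\le d/(A_0\lambda)$. If $s'\le s$, then $\kappa_{s'}\ge\kappa_s$. Otherwise $s'=12$, and an Auerbach basis gives $\kappa_{12}\ge1/12\ge\kappa_s/12$. $\square$

For Theorem 9 we use the following form of Elton's theorem.

**Lemma 13** (Mendelson and Vershynin [22], Theorem 3). Let $x_1,\dots,x_T$ lie in the unit ball of a normed space. Suppose that $\mathbb E\|\sum_t\xi_tx_t\|\ge\eta T$ for independent standard Gaussian variables $\xi_t$. Then some $s$ of these vectors satisfy (6), in that norm, with a constant $\kappa\ge c\eta$ such that

$$\kappa\sqrt{s/T}\,\log^{1.6}(2/\kappa)\ge c\eta.$$

*Proof of Theorem 9.* The dual norm is unconditional, so it is monotone in the absolute values of the coordinates.

*Lower bound.* By compactness and Carathéodory's theorem, there are $d+1$ vectors $v_l$ in the dual unit ball and probabilities $p_l$ such that $\|(\sum_lp_lv_l^2)^{1/2}\|_*=K$. Take $\lceil p_ld\rceil$ copies of each $v_l$. This gives vectors $x_1,\dots,x_T$ with $d\le T\le2d+1$, and

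$$\mathbb E\Big\|\sum_t\xi_tx_t\Big\|_*\ge\Big\|\mathbb E\Big|\sum_t\xi_tx_t\Big|\Big\|_*\ge K\sqrt{2d/\pi}.$$

Since $K\ge1$, Lemma 13 gives an $s$ with $\kappa_s\sqrt s\ge cK/\log^2d$. Linear independence forces $s\le d$. Apply Corollary 8 to $\max\{1,\lfloor s/\lambda\rfloor\}$ of these $s$ vectors.

*Upper bound.* We construct a regularizer by Pisier's renorming argument [24] (see also [14]). Rescale the coordinates so that $\|e_i\|_*=1$.

Consider a finite sum $Y=\sum_t\sigma_tx_t$, where the $\sigma_t$ are independent fair signs and $x_t$ depends only on the earlier signs. Put $V=\sum_tx_t^2$ and $\tau=\sum_t\|x_t\|_*^2$, so that $V_i\le\tau$. For every real $u$, we have $\mathbb E\exp(uY_i-u^2V_i/2)\le1$. Integrating over $u\sim N(0,d^2)$, as in [9], gives

$$\mathbb E\Big[(1+d^2V_i)^{-1/2}\exp\Big(\frac{Y_i^2}{2(V_i+d^{-2})}\Big)\Big]\le1.$$

Let $R=\max_iY_i^2/(V_i+d^{-2})$. Summing over $i$ yields $\mathbb E[e^{R/2}(1+\tau)^{-1/2}]\le d^2$. By Jensen's inequality,

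$$\mathbb ER\le4\log d+\mathbb E\tau\le4(1+\mathbb E\tau)\log d.$$

Monotonicity and the definition of $K$ give $\|Y\|_*\le\sqrt R\,(K\sqrt\tau+1)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|Y\|_*\le A_1(1+\mathbb E\tau),\qquad A_1:=K\sqrt{8\log d}.$$

Define $\Psi(y)=\sup\mathbb E[\|y+Y\|_*-A_1\tau]$, with the supremum over all such sums. Then $\|y\|_*\le\Psi(y)\le\|y\|_*+A_1$. Prepending a step $\pm x$ shows that

$$\Psi(y+x)+\Psi(y-x)-2\Psi(y)\le2A_1\|x\|_*^2.$$

The convex conjugate $\Psi^*$ therefore takes values in $[-A_1,0]$ on $\Theta$. Testing it at $y+x$ and $y-x$ gives

$$\Psi^*(\theta)+\Psi^*(\theta')-2\Psi^*\Big(\frac{\theta+\theta'}2\Big)\ge\sup_x\big(\langle x,\theta-\theta'\rangle-2A_1\|x\|_*^2\big)=\frac{\|\theta-\theta'\|^2}{8A_1}.$$

A bounded midpoint-convex function on a segment is convex. Hence $r=2A_1\Psi^*$ is 1-strongly convex on $\Theta$, and its oscillation is at most $2A_1^2=16K^2\log d$. Theorem 4 completes the proof. $\square$
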